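\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathrm{Normal}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\wh}{\widehat}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
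\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{\bf Mission Incomplete: Sharp Limits on Correcting ACE Imputation for Dropout in a Random Intercept Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a subject leaves a study of Huntington disease, the time of diagnosis may be censored and all later outcomes are lost. The ACE imputation estimator of Grosser, Lotspeich and Garcia recovers the progression slope at the root-$n$ rate with no correct model for the random effects or the censored times, assuming that censoring is conditionally independent of the outcomes. We determine the cost of relaxing this assumption in a random intercept model with normal errors of variance $\sigma^2$ and a common visit schedule. Dropout may depend arbitrarily on latent traits and past outcomes, subject to fixed positive lower bounds on the retention probabilities. The slope remains identifiable, but its minimax absolute error is asymptotic to $\sigma/(2L\sqrt{\log n})$. We find $L$ for every schedule: it is the Lipschitz constant of a linear score on a tree of ellipsoids, and it has a closed form for up to four visits under a constant hazard bound. The logarithmic rate persists when the subject-level intercepts have a known normal distribution and dropout is known to be \emph{either} at random \emph{or} driven by traits alone, although each case by itself permits root-$n$ estimation. If the arms of a trial may drop out differently, the worst-case sample size is exponential in the inverse squared treatment effect.
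\end{abstract}

\noindent{\it Keywords:} Censored data, double robustness, Gaussian deconvolution, informative dropout, minimax lower bound

\section{Introduction}
\label{sec:intro}

\subsection{A statistical hurdle for ACE imputation}

Trials in Huntington disease are planned around the slope at which a clinical score declines. The score is modeled against time to diagnosis, which is censored for most subjects. \citet{GLG2023} proposed an estimator of the slope, called active correction for error in imputation (ACE), that converges at the root-$n$ rate with no model for the random effects or for the imputation error. One substantive assumption about censoring remains. Their conditions (C1) and (C2) require the outcomes to be conditionally independent of the censoring time.

In a longitudinal study, the censoring time is often the last visit attended, and there are two familiar reasons to stop attending. A subject may leave because of a lasting trait, such as being close to diagnosis. A subject may also leave in response to scores already recorded. ACE imputation tolerates the first reason but not the second. A likelihood analysis of a correctly specified mixed model tolerates the second but, in general, not the first. The natural improvement on ACE imputation would tolerate both. We ask how accurate such an estimator can be.

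\subsection{Statistical modeling with dropout}

The two reasons correspond to random-coefficient-dependent dropout \citep{WuCarroll1988,Little1995} and to dropout at random \citep{Rubin1976}. \citet{Molenberghs2008} showed that every nonignorable model has a missing-at-random counterpart with the same fit. That counterpart generally changes the model for the complete outcomes, so it does not tell us what can be learned when the mixed model is correct. \citet{Chamberlain2022} studied the related difficulty of combining individual effects with feedback from past outcomes to covariates.

For censored covariates, robust root-$n$ estimators are now available under noninformative censoring \citep{Lee2024}, under censoring that depends on the covariate \citep{Zhang2025}, and under censoring that depends on the outcome \citep{Han2026}. Those methods address the loss of the covariate. In our problem, leaving the study also removes outcomes.

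The closest result that we know is due to \citet{Ma2024}. They showed that a normal mean can be estimated at the rate $(\log n)^{-1/2}$, and no faster, when the probability of observing a value is bounded below and may depend on that value. This is a form of identification from the tails \citep{Chamberlain1986,KhanTamer2010}. Applied to the change between two visits, their result already gives the order of our upper bound when the error variance is known. Their lower bound does not apply here, because it selects on the value that goes missing, whereas our dropout never depends on a future error. Their bounds also leave the constant open.

We borrow two tools. Hermite expansions around a normal mixing distribution were used for lower bounds by \citet{Kim2014} and by \citet{PolyanskiyWu2021}, who diagonalize a closely related operator with Mehler's formula. The extension of Lipschitz functions is due to \citet{McShane1934}.

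\subsection{Overview}

We work in the random intercept model that \citet{GLG2023} fit to their data, with their normal errors and with a common visit schedule. Section~\ref{sec:methods} adds dropout with bounded hazards and constructs a corrected estimator. Section~\ref{sec:properties} gives the exact asymptotic minimax error for any fixed number of visits. In the worst case, ACE imputation can be improved by a factor of order $\sqrt{\log n}$ and no more. The same section shows that no estimator is doubly robust to the two reasons for dropout at a uniform polynomial rate. Section~\ref{sec:planning} evaluates the constant and revisits the sample size calculation for a trial. Section~\ref{sec:discussion} discusses limitations, and the appendices contain the proofs.

\section{Methods}
\label{sec:methods}

\subsection{Notation and longitudinal model}
\label{sec:notation}

We follow $n$ independent and identically distributed subjects, with $m\ge2$ visits scheduled at times $0=s_1<\dots<s_m$. Subject $i$ has time of diagnosis $X_i$, baseline covariates $\bZ_i$, and random intercept $b_i$. The outcomes are
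\begin{equation}
\label{eqn:model}
Y_{ij}=\beta_0+\bbeta^T\bZ_i+\alpha(s_j-X_i)+b_i+\sigma\epsilon_{ij}
=A_i+\alpha s_j+\sigma\epsilon_{ij},
\end{equation}
where $A_i=\beta_0+\bbeta^T\bZ_i-\alpha X_i+b_i$ is the subject-level intercept. The errors $\epsilon_{ij}$ are independent standard normal variables, independent of the \emph{traits} $(X_i,\bZ_i,b_i)$. As in the derivation of ACE imputation, the joint distribution of the traits is unrestricted.

Subject $i$ attends the first $M_i\in\{1,\dots,m\}$ visits and is censored at $C_i=s_{M_i}$. We observe $M_i$, the outcomes $Y_{i1},\dots,Y_{iM_i}$, the covariates $\bZ_i$, $W_i=\min(X_i,C_i)$, and $\Delta_i=I(X_i\le C_i)$. We drop the subscript $i$ when possible, write $\bx_{1:j}$ for the first $j$ entries of a vector, and put $\ell_n=\log n$.

Fix constants $\Lambda_1,\dots,\Lambda_{m-1}\in(0,\infty)$, $\alpha_{\max}>0$, and $0<\sigma_-\le\sigma_+<\infty$. Let $\cP$ be the set of models \eqref{eqn:model} that satisfy the following conditions for $j=1,\dots,m-1$:
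\begin{enumerate}
\item[(D1)] $P(M>j\mid M\ge j,X,\bZ,b,\bY_{1:m})=\pi_j(X,\bZ,b,\bY_{1:j})$ for some function $\pi_j$.
\item[(D2)] $\exp(-\Lambda_j)\le\pi_j\le1$.
\item[(D3)] $|\alpha|\le\alpha_{\max}$ and $\sigma_-\le\sigma\le\sigma_+$.
\end{enumerate}
Condition (D1) lets dropout depend on the traits and the past, but not on future errors. Condition (D2) bounds the cumulative dropout hazard between visits $j$ and $j+1$ by $\Lambda_j$. The functions $\pi_j$ are otherwise unknown. We write $H_j=\Lambda_1+\dots+\Lambda_j$ and $H_0=0$, and we truncate all estimators of $\alpha$ to $[-\alpha_{\max},\alpha_{\max}]$.

\subsection{Why dropout introduces bias}
\label{sec:bias}

In model \eqref{eqn:model}, the projections in the ACE estimating equation remove each subject's mean. The times of diagnosis, whether observed or imputed, cancel, and the slope estimate is
\[
\wh\alpha_{\rm ACE}=\frac{\sum_i\sum_{j\le M_i}(s_j-\bar s_{M_i})Y_{ij}}{\sum_i\sum_{j\le M_i}(s_j-\bar s_{M_i})^2},
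\qquad \bar s_k=\frac{s_1+\dots+s_k}{k}.
\]
This is the within-subject estimator \citep[see][]{Verbeke2001}. Its estimating equation is unbiased whenever dropout depends on the traits alone.

Dependence on past outcomes breaks this property. Suppose that $\pi_1=1$ when $\epsilon_1<0$, that $\pi_1=\exp(-\Lambda_1)$ otherwise, and that nobody leaves later. Among those who stay, $\epsilon_1$ has mean $-\sqrt{2/\pi}\tanh(\Lambda_1/2)$. Before truncation, ACE imputation therefore has asymptotic bias
\begin{equation}
\label{eqn:acebias}
\sigma\sqrt{2/\pi}\,\tanh(\Lambda_1/2)\,\frac{\bar s_m}{\sum_{j\le m}(s_j-\bar s_m)^2}>0.
\end{equation}

\subsection{The histories that the data can reach}
\label{sec:tree}

A \emph{history} is a vector $\bx\in\R^j$ with $0\le j\le m-1$, where $\R^0$ consists of the empty history $\emptyset$. Joining each $\bx\in\R^j$ to $\bx_{1:j-1}$ by an edge of length $\Lambda_j$ turns the histories into a tree. If $\bx\in\R^j$ and $\by\in\R^k$ have a longest common initial segment of length $l$, their distance in this tree is
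\[
\dist(\bx,\by)=H_j+H_k-2H_l.
\]
Give each history $\bx\in\R^j$ the score
\[
D(\bx)=\bd_j^T\bx,\qquad \bd_j=(s_{j+1}-s_1,\dots,s_{j+1}-s_j)^T,\qquad D(\emptyset)=0.
\]
With $\bar x$ the mean of the entries of $\bx\in\R^j$, define
\begin{equation}
\label{eqn:Q}
Q_j(\bx)=\frac12\sum_{l=1}^j(x_l-\bar x)^2+\frac{j\bar x^2}{2\gamma_j},
\qquad
\gamma_j=\frac{\sqrt{j(j+2)}}{(j+1)\arcosh(j+1)}.
\end{equation}
The set $\cV$ of \emph{visible} histories is the union of $\cV_0=\{\emptyset\}$ and the ellipsoids $\cV_j=\{\bx\in\R^j:Q_j(\bx)\le1\}$ for $1\le j\le m-1$. Our results are governed by the Lipschitz constant of the score on this set,
\begin{equation}
\label{eqn:L}
L=\sup_{\bx,\by\in\cV,\ \bx\ne\by}\frac{|D(\bx)-D(\by)|}{\dist(\bx,\by)}\in(0,\infty).
\end{equation}
It depends only on the schedule and the $\Lambda_j$. Computing it takes one convex program for each triple $(l,j,k)$: maximize $D(\bx)-D(\by)$ over $\bx\in\cV_j$ and $\by\in\cV_k$ with $\bx_{1:l}=\by_{1:l}$.

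For intuition, read $\sqrt{\ell_n}\,\bx$ as a value of $\beps_{1:j}$. If the errors were observed, $n$ subjects would roughly fill the ball $|\bx|^2\le2$. However, the mean error is confounded with $A$, and the next visit reveals it only with noise. This shortens the ball in the direction $\bone=(1,\dots,1)^T$. Appendix~\ref{app:hermite} shows that the exact factor is $\sqrt{\gamma_j}$.

\subsection{Correcting for dropout}
\label{sec:correct}

For a subject with $M>j$, we observe $\bT_j=\bY_{1:j}-Y_{j+1}\bone$. Like the ACE estimating function, this vector is free of the random intercept and the time of diagnosis. For a history $\bmu\in\R^j$, let
\[
G(\bmu)=\E\{I(M>j)\exp(\bmu^T\bT_j)\},\qquad
\Gamma(\bmu)=\frac12\log\frac{G(-\bmu)}{G(\bmu)},
\]
with $G(\emptyset)=1$. Without dropout, $\Gamma(\bmu)=\alpha D(\bmu)$. Dropout adds a bounded term (Section~\ref{sec:ident}), so we want to estimate $\Gamma$ as far from the origin as possible.

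\begin{proposition}
\label{prop:visible}
Let $1\le j\le m-1$ and $Q_j(\bx)<1$. There are $\eta,c>0$ such that, for each fixed $\sigma_0>0$, a sample average $\wh G(\bx;\sigma_0)$ satisfies
\[
P\left\{\left|\frac{\wh G(\bx;\sigma_0)}{G(\sqrt{\ell_n}\,\bx/\sigma_0)}-1\right|>n^{-c}\right\}=O(n^{-c})
\]
uniformly over the members of $\cP$ with $\sigma_0\le\sigma\le(1+\eta)\sigma_0$.
\end{proposition}

The average is given explicitly in Equations~\eqref{eqn:psi} and~\eqref{eqn:Ghat}. It replaces the exponential in $G$ by a finite Hermite series. Given a tolerance $\varepsilon>0$, we estimate the slope in three steps.
\begin{enumerate}
\item Choose a pair that nearly attains \eqref{eqn:L} and shrink both vectors slightly by a common factor. This gives histories $\bx$ and $\by$, each empty or interior to its ellipsoid, with $D(\bx)-D(\by)>L\,\dist(\bx,\by)/(1+\varepsilon)$. Take $\eta$ valid in Proposition~\ref{prop:visible} for the nonempty histories among $\pm\bx,\pm\by$.
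\item Let $\widetilde\sigma=\max_{i:M_i\ge2}|Y_{i2}-Y_{i1}|/(2\sqrt{\ell_n})$. Let $\wh\sigma_0$ be the largest integer power of $(1+\eta)^{1/3}$ that is at most $(1+\eta)^{-1/3}\widetilde\sigma$.
\item Put $\wh\Gamma(\bx)=\frac12\log\{\wh G(-\bx;\wh\sigma_0)/\wh G(\bx;\wh\sigma_0)\}$, with $\wh\Gamma(\emptyset)=0$, and set
\[
\wh\alpha_\varepsilon=\frac{\wh\sigma_0\{\wh\Gamma(\bx)-\wh\Gamma(\by)\}}{\sqrt{\ell_n}\,\{D(\bx)-D(\by)\}}.
\]
If any of these quantities is undefined, set $\wh\alpha_\varepsilon=0$.
\end{enumerate}

\section{Properties and Limits of the Correction}
\label{sec:properties}

\subsection{Identifiability}
\label{sec:ident}

\begin{proposition}
\label{prop:ident}
Under (D1) and (D2), all histories $\bmu$ and $\bmu'$ satisfy
\[
\big|\Gamma(\bmu)-\Gamma(\bmu')-\alpha\{D(\bmu)-D(\bmu')\}\big|\le\tfrac12\dist(\bmu,\bmu').
\]
In particular, $\alpha=\lim_{\mu\to\infty}\Gamma(\mu)/(s_2\mu)$ along histories of length one, so $\alpha$ is identifiable.
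\end{proposition}

We prove Propositions~\ref{prop:visible} and~\ref{prop:ident} in Appendix~\ref{app:upper}.

\subsection{Minimax error}

Our main result is that the correction of Section~\ref{sec:correct} is asymptotically optimal, including its constant, as $\varepsilon\to0$.

\begin{Th}
\label{th:minimax}
For every fixed schedule and fixed constants in (D2) and (D3),
\[
\lim_{n\to\infty}\sqrt{\log n}\ \inf_{\wh\alpha}\ \sup_{P\in\cP}\ \frac{\E_P|\wh\alpha-\alpha|}{\sigma}=\frac1{2L},
\]
where the infimum is over all estimators. For each $\varepsilon>0$, there is $c>0$ such that
\[
\sup_{P\in\cP}P\left\{|\wh\alpha_\varepsilon-\alpha|>\frac{(1+\varepsilon)\sigma}{2L\sqrt{\log n}}\right\}=O(n^{-c}).
\]
The limit is the same if $\sigma$ is known and every $X_i$ is observed.
\end{Th}

With two visits, the theorem says that the minimax error is asymptotic to
\[
\frac{\sigma\Lambda_1}{2s_2}\left\{\frac{\log(2+\sqrt3)}{\sqrt3\,\log n}\right\}^{1/2}.
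\]
By Equation~\eqref{eqn:acebias}, the worst-case error of ACE imputation stays of constant order. The best possible improvement is thus a factor of order $\sqrt{\log n}$, and no better imputation of $X_i$ can change it.

The lower bound in Theorem~\ref{th:minimax} comes from a stronger fact. The difficult models cannot be distinguished from a normal mixed model in which dropout is completely at random.

\begin{Th}
\label{th:hidden}
Fix $\tau>0$, $\sigma\in[\sigma_-,\sigma_+]$, and any distribution for $(X,\bZ)$. Let $P_0\in\cP$ have slope $\alpha_0$ with $|\alpha_0|\le\alpha_{\max}/2$, intercept $A\sim\Normal(0,\tau^2\sigma^2)$ independent of $(X,\bZ)$, and constant retention probabilities $\pi_j=\exp(-\Lambda_j/2)$. There is $t_\tau>0$, with $t_\tau\to1/(2L)$ as $\tau\to\infty$, for which the following holds.

For each $|t|<t_\tau$ and all large $n$, some $P_{n,t}\in\cP$ has slope $\alpha_0+t\sigma/\sqrt{\log n}$, the same $\sigma$, and the same distribution of $(A,X,\bZ)$, while the total variation distance between samples of size $n$ from $P_{n,t}$ and $P_0$ tends to zero. The convergence is uniform in $\alpha_0$ and holds even if every $X_i$ is observed.
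\end{Th}

The proof is in Appendix~\ref{app:lower}. One consequence concerns confidence intervals. An interval with 95\% coverage throughout $\cP$ must, under $P_0$, contain both points $\alpha_0\pm t\sigma/\sqrt{\log n}$ with probability at least $0.9-o(1)$. It is therefore wide even when dropout is in fact harmless.

\subsection{No double robustness}

The class $\cP$ lets both reasons for dropout act together. An analyst might hope for less: an estimator that works when just one reason acts, without being told which. To make this as easy as possible, suppose that $\sigma$ and $\tau>0$ are known and that $A\sim\Normal(0,\tau^2\sigma^2)$ is independent of $(X,\bZ)$. Among such members of $\cP$, let $\cP_{\rm trait}$ contain those in which every $\pi_j$ depends only on $A$. Let $\cP_{\rm MAR}$ contain those in which every $\pi_j$ depends only on $\bY_{1:j}$.

\begin{Th}
\label{th:union}
The minimax absolute error for $\alpha$ is $O(n^{-1/2})$ over $\cP_{\rm trait}$ and $O(n^{-1/2})$ over $\cP_{\rm MAR}$. Over $\cP_{\rm trait}\cup\cP_{\rm MAR}$, it is of exact order $(\log n)^{-1/2}$.
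\end{Th}

The two mechanisms in the proof (Appendix~\ref{app:union}) are simple. Apart from truncation, the log retention probability is linear in $A$ for one and linear in the running total $Y_1+\dots+Y_j$ for the other. They produce nearly the same data with different slopes, for any fixed number of visits.

\section{Planning a Study with Dropout}
\label{sec:planning}

\subsection{Comparing visit schedules}

Suppose that the dropout hazard is at most $\lambda$ per year, so that $\Lambda_j=\lambda(s_{j+1}-s_j)$.

\begin{proposition}
\label{prop:constant}
Under this constant hazard bound, every schedule satisfies
\[
2(m-1)\gamma_{m-1}\ \le\ (\lambda L)^2\ \le\ \max_{1\le l\le k\le m-1}2\{l-(1-\gamma_k)l^2/k\}.
\]
The two sides are equal for $m\le4$. For equally spaced visits and every $m$, we also have $m/6\le(\lambda L)^2\le2(m-1)$.
\end{proposition}

Table~\ref{table:constants} gives the resulting constants. With up to four visits, the constant does not depend on when the visits occur. Longer follow-up makes each subject more informative about the slope, but the additional dropout offsets the gain exactly. With equally spaced visits, the constant $1/(2L)$ is of order $\lambda/\sqrt m$.

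\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Number of visits $m$ & 2 & 3 & 4 & 5\\
\hline
$\gamma_{m-1}$ & 0.658 & 0.535 & 0.469 & 0.427\\
$1/(2\lambda L)$ & 0.436 & 0.342 & 0.298 & 0.270\\
\hline
\end{tabular}
\caption{Under a constant hazard bound $\lambda$, the minimax error is asymptotic to the last row times $\lambda\sigma/\sqrt{\log n}$. For $m=5$, the two bounds in Proposition~\ref{prop:constant} agree to the digits shown.}
\label{table:constants}
\end{table}

\subsection{Sample size for a two-arm trial}

\citet{GLG2023} use their slope estimates to plan a trial, with a sample size proportional to the inverse square of the treatment effect. Consider independent treatment and placebo arms of $n$ subjects each, with slopes $\alpha_{\rm T}$ and $\alpha_{\rm P}$. Each arm follows a member of $\cP$ with the same known $\sigma$, and the dropout mechanisms may differ between arms.

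\begin{Cor}
\label{cor:trial}
Fix $t>0$ and consider testing $\alpha_{\rm T}=\alpha_{\rm P}$ against $\alpha_{\rm T}-\alpha_{\rm P}\ge t\sigma/\sqrt{\log n}$. If $t>2/L$, some sequence of tests has worst-case type I and type II error probabilities tending to zero. If $t<2/L$, these probabilities sum to at least $1-o(1)$ for every sequence of tests.
\end{Cor}

For a small effect $d$, the threshold therefore lies at $\log n\sim4\sigma^2/(Ld)^2$. It is now the logarithm of the sample size that is proportional to $d^{-2}$. Both results of this section are proved in Appendix~\ref{app:planning}.

\section{Discussion}
\label{sec:discussion}

ACE imputation dispenses with models for the random effects and the imputation error while keeping the root-$n$ rate. In the random intercept model with normal errors, its assumption on censoring cannot be dispensed with in the same way. Under (D1)--(D3), the best worst-case error is asymptotic to $\sigma/(2L\sqrt{\log n})$. Merely not knowing which of two standard dropout assumptions holds is enough to force this order.

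Study design offers a remedy. If nobody leaves between visits $j$ and $j+1$, then the average of $(Y_{j+1}-Y_j)/(s_{j+1}-s_j)$ among subjects who attended visit $j$ is root-$n$ consistent. The reason is that, under (D1), attendance at visit $j$ is independent of $(\epsilon_j,\epsilon_{j+1})$. One interval with complete retention is enough.

Our results have limits. The corrected estimator relies on exactly normal tails, and its purpose is to show that the lower bound is sharp. We do not recommend it for routine use, and the constants in Table~\ref{table:constants} are limits that may be approached slowly. The lower bounds carry over to every larger model, but they need not survive added restrictions, such as independence between $b$ and the observed times of diagnosis. Finally, we have not determined the constant in Theorem~\ref{th:union}, nor treated schedules or hazard bounds that change with $n$.

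\begin{thebibliography}{99}

\bibitem[Chamberlain(1986)]{Chamberlain1986}
Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. {\it Journal of Econometrics}, 32, 189--218.

\bibitem[Chamberlain(2022)]{Chamberlain2022}
Chamberlain, G. (2022). Feedback in panel data models. {\it Journal of Econometrics}, 226, 4--20.

\bibitem[Grosser et~al.(2023)]{GLG2023}
Grosser, K.~F., Lotspeich, S.~C., and Garcia, T.~P. (2023). Mission imputable: Correcting for Berkson error when imputing a censored covariate. arXiv:2303.01602.

\bibitem[Han et~al.(2026)]{Han2026}
Han, K., Ma, Y., Marder, K., and Garcia, T.~P. (2026). SPYCE: A doubly robust estimator for trials targeting early Huntington disease under outcome-dependent censoring. arXiv:2607.18501.

\bibitem[Khan and Tamer(2010)]{KhanTamer2010}
Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. {\it Econometrica}, 78, 2021--2042.

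\bibitem[Kim(2014)]{Kim2014}
Kim, A.~K.~H. (2014). Minimax bounds for estimation of normal mixtures. {\it Bernoulli}, 20, 1802--1818.

\bibitem[Lee et~al.(2024)]{Lee2024}
Lee, S., Richardson, B.~D., Ma, Y., Marder, K.~S., and Garcia, T.~P. (2024). Robust and efficient estimation in the presence of a randomly censored covariate. arXiv:2409.07795.

\bibitem[Little(1995)]{Little1995}
Little, R.~J.~A. (1995). Modeling the drop-out mechanism in repeated-measures studies. {\it Journal of the American Statistical Association}, 90, 1112--1121.

\bibitem[Ma et~al.(2024)]{Ma2024}
Ma, T., Verchand, K.~A., Berrett, T.~B., Wang, T., and Samworth, R.~J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem[McShane(1934)]{McShane1934}
McShane, E.~J. (1934). Extension of range of functions. {\it Bulletin of the American Mathematical Society}, 40, 837--842.

\bibitem[Molenberghs et~al.(2008)]{Molenberghs2008}
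Molenberghs, G., Beunckens, C., Sotto, C., and Kenward, M.~G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. {\it Journal of the Royal Statistical Society, Series B}, 70, 371--388.

\bibitem[Polyanskiy and Wu(2021)]{PolyanskiyWu2021}
Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

\bibitem[Rubin(1976)]{Rubin1976}
Rubin, D.~B. (1976). Inference and missing data. {\it Biometrika}, 63, 581--592.

\bibitem[Thangavelu(1993)]{Thangavelu1993}
Thangavelu, S. (1993). {\it Lectures on Hermite and Laguerre Expansions}. Princeton University Press.

\bibitem[Verbeke et~al.(2001)]{Verbeke2001}
Verbeke, G., Spiessens, B., and Lesaffre, E. (2001). Conditional linear mixed models. {\it The American Statistician}, 55, 25--34.

\bibitem[Wu and Carroll(1988)]{WuCarroll1988}
Wu, M.~C. and Carroll, R.~J. (1988). Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. {\it Biometrics}, 44, 175--188.

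\bibitem[Zhang et~al.(2025)]{Zhang2025}
Zhang, Z., Ma, Y., Marder, K., and Garcia, T.~P. (2025). Super doubly robust and efficient estimator for informative covariate censoring. arXiv:2511.02187.

\end{thebibliography}

\appendix
\bigskip
\begin{center}{\LARGE\bf Appendices}\end{center}

Throughout, $\varphi$ is the standard normal density in the dimension of its argument. The letters $K$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{Deconvolution Inside and Outside the Ellipsoid}
\label{app:hermite}

\subsection{Diagonalizing the conditional expectation}

Fix $j\ge1$ and $\nu>0$. Write $\br\in\R^j$ as $\bxi+z\bone/\sqrt j$ with $\bxi\perp\bone$, and identify $\br$ with $(\bxi,z)$. Let $(\bxi,z)$ be standard normal, and let $\zeta$ be an independent standard normal scalar. Define
\[
\cK f=\E\{f(\bxi,z)\mid\bxi,\ z+\sqrt\nu\,\zeta\}.
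\]
We write $\|\cdot\|$ for the $L^2$ norm under this distribution, so $\|\cK f\|\le\|f\|$. Put
\[
\omega=\arcosh(1+\nu),\quad \kappa=\tanh\omega,\quad \gamma(\nu)=\frac\kappa\omega,\quad
Q^\nu(\br)=\frac{|\bxi|^2}2+\frac{z^2}{2\gamma(\nu)}.
\]
The function $\gamma(\nu)$ is continuous, decreasing, and less than one. When $\nu=j$, we are conditioning on $\br+\zeta\bone$, and $\gamma(\nu)=\gamma_j$ and $Q^\nu=Q_j$.

Let $u_0,u_1,\dots$ be the orthonormal Hermite functions in $L^2(dz)$, dilated so that $u_0(z)\propto\exp\{-z^2/(2\kappa)\}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(dz)$. We use three classical facts \citep[Chapter~1]{Thangavelu1993}. First, $\sup_{k,z}|u_k(z)|<\infty$. Second, $\int z^2u_k^2\,dz=\kappa(k+1/2)$, so that $\int|u_k|\,dz\le K\sqrt{k+1}$ by Cauchy--Schwarz. Third, for $0<p<1$ and $\vartheta=(1-p)/(1+p)$, Mehler's formula states that
\begin{equation}
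\label{eqn:mehler}
\sum_{k\ge0}p^ku_k(z)u_k(z')=\frac1{\sqrt{\pi\kappa(1-p^2)}}
\exp\left\{-\frac{\vartheta(z+z')^2}{4\kappa}-\frac{(z-z')^2}{4\kappa\vartheta}\right\}.
\end{equation}

Let $z'$ be a conditionally independent copy of $z$ given $z+\sqrt\nu\,\zeta$. Then $(z,z')$ is bivariate normal with unit variances and correlation $\rho=1/(1+\nu)$. At $p=e^{-\omega}$, we have $\kappa/\vartheta=1+\rho$ and $\kappa\vartheta=1-\rho$. The density of $(z,z')$ is therefore $c_\nu\sum_ke^{-\omega k}u_k(z)u_k(z')$ for a constant $c_\nu>0$. For $f\in L^2(dz)$, we have $\|\cK f\|^2=\E\{f(z)f(z')\}$ and $\E(\cK f\mid z)=\E\{f(z')\mid z\}$. Hence
\begin{equation}
\label{eqn:svd}
\|\cK f\|^2=c_\nu\sum_{k\ge0}e^{-\omega k}\langle f,u_k\rangle^2,
\qquad
\varphi(z)\,\E(\cK u_k\mid z)=c_\nu e^{-\omega k}u_k(z).
\end{equation}

\subsection{Histories inside the ellipsoid can be examined}

\begin{Lem}
\label{lem:inside}
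Let $Q_j(\bx)<1$ and $\bmu=\sqrt{\ell_n}\,\bx$. There are $c>0$, $\eta_0\in(0,1/2]$, and functions $\psi_n$ on $\R^j$ such that
\begin{align}
\int\big|\E\psi_n(\br+\zeta\bone)-e^{\bmu^T\br-|\bmu|^2/2}\big|\,e^{-(1-\eta_0)|\br|^2/2}\,d\br&=O(n^{-c}),\label{eqn:inbias}\\
\int\E\{\psi_n(\br+\zeta\bone)^2\}\,e^{-(1-\eta_0)|\br|^2/2}\,d\br&=O(n^{1-c}),\label{eqn:invar}
\end{align}
where the expectations are over $\zeta$.
\end{Lem}

\begin{proof}
Take $\nu=j$ and write $\bmu=(\bxi_0,z_0)$, so that $|\bxi_0|^2+z_0^2\le2\ell_n$. Choose $\varepsilon_1>0$ with $Q_j(\bx)+(\sqrt2+\omega)\varepsilon_1<1$. Put
\[
N=\frac{z_0^2}{2\kappa}+\varepsilon_1\ell_n,\quad
a_k=\langle\varphi(\cdot-z_0),u_k\rangle,\quad
\chi(\bxi)=e^{\bxi_0^T\bxi-|\bxi_0|^2/2}\,I(|\bxi-\bxi_0|\le\varepsilon_1\sqrt{\ell_n}),
\]
and define
\begin{equation}
\label{eqn:psi}
\psi_n=\chi(\bxi)\sum_{0\le k\le N}c_\nu^{-1}e^{\omega k}a_k\,\cK u_k.
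\end{equation}
We first prove both bounds with $\eta_0=0$.

Since $\E\chi\le1$, we have $\E\chi^2\le\sup\chi\le\exp(|\bxi_0|^2/2+\sqrt2\,\varepsilon_1\ell_n)$. By \eqref{eqn:svd}, the sum in \eqref{eqn:psi} has second moment $c_\nu^{-1}\sum_{k\le N}e^{\omega k}a_k^2\le Ke^{\omega N}$. The two factors are independent, so
\[
\|\psi_n\|^2\le Kn^{Q_j(\bx)+(\sqrt2+\omega)\varepsilon_1},
\]
which gives \eqref{eqn:invar} with $\eta_0=0$.

For the bias, \eqref{eqn:svd} gives
\[
\varphi(\br)\,\E\psi_n(\br+\zeta\bone)=\varphi(\bxi-\bxi_0)\,I(|\bxi-\bxi_0|\le\varepsilon_1\sqrt{\ell_n})\sum_{k\le N}a_ku_k(z),
\]
whereas $\varphi(\br)e^{\bmu^T\br-|\bmu|^2/2}=\varphi(\bxi-\bxi_0)\varphi(z-z_0)$. Their $L^1$ distance is at most $O(n^{-c})+K\sum_{k>N}|a_k|\sqrt{k+1}$. Integrating \eqref{eqn:mehler} against $\varphi(z-z_0)\varphi(z'-z_0)$ yields
\[
\sum_{k\ge0}p^ka_k^2=\left[\frac{\kappa}{\pi\{(1+\kappa)^2-p^2(1-\kappa)^2\}}\right]^{1/2}
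\exp\left\{\frac{(p-1)z_0^2}{1+\kappa-p(1-\kappa)}\right\}.
\]
The right side is analytic for $|p|<(1+\kappa)/(1-\kappa)$, so the identity holds on that whole disk. At $p=e^{\varepsilon_2}$ with $\varepsilon_2>0$ small, its exponent is at most $\varepsilon_2z_0^2/(2\kappa)+K\varepsilon_2^2\ell_n$. Thus
\[
a_k^2\le K\exp\{-\varepsilon_2(k-N)-(\varepsilon_1\varepsilon_2-K\varepsilon_2^2)\ell_n\}.
\]
Fixing $\varepsilon_2$ small enough gives $\sum_{k>N}|a_k|\sqrt{k+1}=O(n^{-c})$. This proves \eqref{eqn:inbias} with $\eta_0=0$.

Finally, $\sup|\psi_n|\le n^K$, because the $u_k$ are uniformly bounded and $N=O(\ell_n)$. For a large constant $K_0$, the region $|\br|>K_0\sqrt{\ell_n}$ therefore contributes $O(1/n)$ to both integrals, for every $\eta_0\le1/2$. On the complement, introducing $\eta_0$ multiplies the integrands by at most $n^{\eta_0K_0^2/2}$. A sufficiently small $\eta_0>0$ preserves both bounds with a smaller $c$.
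\end{proof}

\subsection{Changes outside the ellipsoid can be concealed}

\begin{Lem}
\label{lem:outside}
Fix $\nu>0$ and $q>1$. Let $f_n$ be Borel functions on $\R^j$ that vanish wherever $Q^\nu(\br)\le q\ell_n$ and satisfy $|f_n(\br)|\le K\exp(K|\br|/\sqrt{\ell_n})$. There are Borel functions $h_n$, vanishing for $|\br|>3\sqrt{\ell_n}$, such that
\[
\sup|h_n|\to0\qquad\text{and}\qquad\|\cK(f_n-h_n)\|^2=o(1/n).
\]
\end{Lem}

\begin{proof}
Any function obeying the stated growth bound has squared norm $O(n^{-4})$ on the region $|\br|>3\sqrt{\ell_n}$. Since $\cK$ is a contraction, we may assume that $f_n$ vanishes on this region, and hence is uniformly bounded. For the same reason, we may truncate a bounded $h_n$ at the end.

Choose $q'\in(1,q)$, put $N(\bxi)=(q'\ell_n-|\bxi|^2/2)/\omega$, and define
\[
h_n(\bxi,z)=\sum_{0\le k\le N(\bxi)}\langle f_n(\bxi,\cdot),u_k\rangle\,u_k(z),
\]
where the sum is empty if $N(\bxi)<0$. Applying \eqref{eqn:svd} for each $\bxi$ gives
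\[
\|\cK(f_n-h_n)\|^2\le K\iint e^{-|\bxi|^2/2-\omega N(\bxi)}f_n(\bxi,z)^2\,dz\,d\bxi\le K\ell_n^{j/2}n^{-q'}=o(1/n).
\]

It remains to bound $h_n$. Suppose that $N=N(\bxi)\ge0$. Wherever $f_n(\bxi,z)\ne0$,
\[
z^2>2\gamma(\nu)(q\ell_n-|\bxi|^2/2)=2\kappa\{N+(q-q')\ell_n/\omega\}.
\]
Use \eqref{eqn:mehler} with $z'=z$ and $p=e^{-\varepsilon_1}$, so that $\vartheta=\tanh(\varepsilon_1/2)$. At these points, for all $k\le N$,
\[
u_k(z)^2\le K_{\varepsilon_1}\exp\left[N\{\varepsilon_1-2\tanh(\varepsilon_1/2)\}-\frac{2(q-q')}\omega\tanh(\varepsilon_1/2)\,\ell_n\right].
\]
We have $N\le q'\ell_n/\omega$ and $\varepsilon_1-2\tanh(\varepsilon_1/2)=O(\varepsilon_1^3)$. For a small fixed $\varepsilon_1$, the bound is therefore $O(n^{-c})$, uniformly in $\bxi$. Each coefficient of $h_n$ integrates over a range of length at most $6\sqrt{\ell_n}$, and there are $O(\ell_n)$ coefficients. Hence $\sup|h_n|=O(\ell_n^{3/2}n^{-c})\to0$.
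\end{proof}

\section{The Corrected Estimator}
\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:ident}}

For $\bv\in\R^j$, let $w_j(\bv)=P(M>j\mid\beps_{1:j}=\bv)$, with $w_0=1$. This is the average of $\pi_1\cdots\pi_j$ over the traits, so (D2) gives
\[
e^{-\Lambda_j}w_{j-1}(\bv_{1:j-1})\le w_j(\bv)\le w_{j-1}(\bv_{1:j-1}).
\]
For $\bmu\in\R^j$, put $B(\bmu)=\log\E\,w_j(\beps_{1:j}+\sigma\bmu)$. Averaging these inequalities shows that
\begin{equation}
\label{eqn:edge}
-\Lambda_j\le B(\bmu)-B(\bmu_{1:j-1})\le0.
\end{equation}

Next, $\bT_j=\sigma\beps_{1:j}-\alpha\bd_j-\sigma\epsilon_{j+1}\bone$. By (D1), $\epsilon_{j+1}$ is independent of the pair $\{I(M>j),\beps_{1:j}\}$. Exponential tilting shifts the mean of a normal vector, so
\begin{equation}
\label{eqn:tilt}
\log G(\bmu)=-\alpha D(\bmu)+\frac{\sigma^2}2\{|\bmu|^2+(\bone^T\bmu)^2\}+B(\bmu).
\end{equation}
It follows that $\Gamma(\bmu)-\alpha D(\bmu)=\{B(-\bmu)-B(\bmu)\}/2$. By \eqref{eqn:edge}, this function changes by at most $\Lambda_j/2$ along an edge of length $\Lambda_j$. Summing along the path from $\bmu$ to $\bmu'$ proves the inequality. Taking $\bmu'=\emptyset$ gives the formula for $\alpha$. \qed

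\subsection{Proof of Proposition~\ref{prop:visible}}

With $\bmu$ and $\psi_n$ from Lemma~\ref{lem:inside}, define
\begin{equation}
\label{eqn:Ghat}
\wh G(\bx;\sigma_0)=e^{\{|\bmu|^2+(\bone^T\bmu)^2\}/2}\,\overline\psi,
\qquad
\overline\psi=\frac1n\sum_{i:M_i>j}\psi_n(\bT_{ij}/\sigma_0).
\end{equation}
Let $\varsigma=\sigma/\sigma_0\in[1,1+\eta]$. Jointly with $I(M>j)$, the vector $\bT_j/\sigma_0$ has the distribution of $\bR+\zeta\bone$, where
\[
\bR=\varsigma\beps_{1:j}-\alpha\bd_j/\sigma_0+\sqrt{\varsigma^2-1}\,\zeta'\bone
\]
and $\zeta,\zeta'$ are new independent standard normal variables. The vector $\bR$ is normal with bounded mean, and its covariance tends to the identity as $\eta\to0$. For small $\eta$, its density is thus at most $K\exp\{-(1-\eta_0)|\br|^2/2\}$. The same bound holds for its sub-density on $\{M>j\}$.

By Lemma~\ref{lem:inside}, $\overline\psi$ has bias $O(n^{-c})$ and variance $O(n^{-c})$ as an estimator of
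\[
\E\{I(M>j)e^{\bmu^T\bR-|\bmu|^2/2}\}=e^{-\{|\bmu|^2+(\bone^T\bmu)^2\}/2}\,G(\bmu/\sigma_0).
\]
By \eqref{eqn:edge}, \eqref{eqn:tilt}, and $\varsigma\ge1$, this quantity is at least $\exp(-K\sqrt{\ell_n})=n^{-o(1)}$. Chebyshev's inequality gives the stated relative error, after decreasing $c$. \qed

\subsection{The upper bound in Theorem~\ref{th:minimax}}

We have $Y_2-Y_1\sim\Normal(\alpha s_2,2\sigma^2)$ and $\pi_1\in[e^{-\Lambda_1},1]$. Hence, for fixed $v>0$ and uniformly over $\cP$,
\[
P(M\ge2,\ |Y_2-Y_1|>2v\sigma\sqrt{\ell_n})=n^{-v^2+o(1)}.
\]
A union bound for $v>1$ and independence for $v<1$ show that $\widetilde\sigma/\sigma$ lies between $(1+\eta)^{-1/3}$ and $(1+\eta)^{1/3}$, except with probability $O(n^{-c})$. On that event, $\wh\sigma_0\le\sigma\le(1+\eta)\wh\sigma_0$, and $\wh\sigma_0$ belongs to a fixed finite set by (D3).

Apply Proposition~\ref{prop:visible} to each $\sigma_0$ in this set with $\sigma_0\le\sigma\le(1+\eta)\sigma_0$. Except with probability $O(n^{-c})$, we obtain
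\[
\wh\Gamma(\bx)=\Gamma(\sqrt{\ell_n}\,\bx/\wh\sigma_0)+O(n^{-c}),
\]
and likewise for $\by$. Rescaling two histories by a common positive factor leaves their distance unchanged. Proposition~\ref{prop:ident} therefore gives, for large $n$,
\[
|\wh\alpha_\varepsilon-\alpha|\le\frac{\wh\sigma_0\{\dist(\bx,\by)/2+O(n^{-c})\}}{\sqrt{\ell_n}\,\{D(\bx)-D(\by)\}}
\le\frac{(1+\varepsilon)\sigma}{2L\sqrt{\ell_n}}.
\]
This is the second display of the theorem. The error never exceeds $2\alpha_{\max}$, so the exceptional event adds $O(n^{-c})$ to the risk. Letting $\varepsilon\to0$ shows that the upper limit in the first display is at most $1/(2L)$. \qed

\section{The Sharp Lower Bound}
\label{app:lower}

\subsection{Proof of Theorem~\ref{th:hidden}}

Subtracting $\alpha_0s_j$ from the outcomes and rescaling them, we may take $\alpha_0=0$ and $\sigma=1$. This reduction also gives the uniformity in $\alpha_0$. In both models, we let $(X,\bZ)$ be independent of $(A,\beps,M)$, take $\beta_0=0$ and $\bbeta=\boldsymbol 0$, and set $b=A+\alpha X$. Since $(W,\Delta)$ is a function of $(X,M)$, it suffices to compare the distributions of $(M,\bY_{1:M})$.

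Let $f_A$ be the $\Normal(0,\tau^2)$ density. Define
\[
\nu_j=\frac{j\tau^2}{1+\tau^2},\qquad
\theta_\tau=\max_{1\le j<m}\left\{\frac{\gamma(\nu_j)}{\gamma_j}\right\}^{1/2},\qquad
t_\tau=\left(2L\theta_\tau+\frac{12s_m}{\tau\min_j\Lambda_j}\right)^{-1}.
\]
As $\tau\to\infty$, we have $\theta_\tau\to1$ and $t_\tau\to1/(2L)$. Given $|t|<t_\tau$, put $\delta=t/\sqrt{\ell_n}$ and choose $\theta>\theta_\tau$ such that
\begin{equation}
\label{eqn:slack}
\theta|t|L\Lambda_j+6|t|s_m/\tau<\Lambda_j/2\qquad\text{for all }j.
\end{equation}
We now construct a dropout mechanism that conceals the slope $\delta$.

\medskip\noindent{\it Step 1: Extending the score.} For every history $\bx$, let
\[
\widetilde D(\bx)=\inf_{\by\in\cV}\{D(\by)+L\,\dist(\bx,\by)\}.
\]
By \eqref{eqn:L}, $\widetilde D=D$ on $\cV$. By the triangle inequality, $\widetilde D$ is $L$-Lipschitz on the whole tree. It is also Borel on each $\R^j$. Indeed, it is the minimum over $k$ and $l\le\min(j,k)$ of
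\[
L(H_j+H_k-2H_l)+\inf\{D(\by):\by\in\cV_k,\ \by_{1:l}=\bx_{1:l}\},
\]
and each of these functions is lower semicontinuous because $\cV_k$ is compact.

For $\bv\in\R^j$, put $g_j(\bv)=t\theta\,\widetilde D\{\bv/(\theta\sqrt{\ell_n})\}$. Then $g_0=0$,
\begin{equation}
\label{eqn:g}
|g_j(\bv)-g_{j-1}(\bv_{1:j-1})|\le\theta|t|L\Lambda_j,
\qquad
g_j(\bv)=\delta\bd_j^T\bv\quad\text{if }Q_j(\bv)\le\theta^2\ell_n.
\end{equation}
In particular, $|g_j|\le H_j/2$.

\medskip\noindent{\it Step 2: Concealing the mismatch.} For $1\le j<m$, write $\br=\bv-\delta\bd_j$ and define
\[
f_j(\br)=e^{-H_j/2}\big[\exp\{g_j(\bv)-\delta\bd_j^T\bv\}-1\big].
\]
This function obeys the growth bound in Lemma~\ref{lem:outside}. Fix $q\in(1,\theta^2/\theta_\tau^2)$. Since $Q_j\le\theta_\tau^2Q^{\nu_j}$ and $\delta\to0$, Equation~\eqref{eqn:g} shows that, for large $n$, $f_j$ vanishes wherever $Q^{\nu_j}(\br)\le q\ell_n$. Let $h_j$ be the function supplied by Lemma~\ref{lem:outside} with $\nu=\nu_j$, and write $\cK_j$ for the corresponding operator.

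\medskip\noindent{\it Step 3: Defining the dropout mechanism.} Let $k_j(a)=f_A(a+\delta s_{j+1})/f_A(a)$ if $|a|\le3\tau\sqrt{\ell_n}$, and let $k_j(a)=1$ otherwise. Then $|\log k_j|\le3|t|s_m/\tau+o(1)$ uniformly. Put $\Pi_0=1$ and
\begin{equation}
\label{eqn:Pi}
\Pi_j(a,\bv)=k_j(a)\,\frac{\varphi(\br)}{\varphi(\bv)}\,\{e^{-H_j/2}+f_j(\br)-h_j(\br)\}.
\end{equation}
The ratio $\varphi(\br)/\varphi(\bv)=\exp(\delta\bd_j^T\bv-\delta^2|\bd_j|^2/2)$ is uniformly bounded on the support of $h_j$, and $\sup|h_j|\to0$. Therefore, uniformly in $(a,\bv)$,
\[
\log\Pi_j(a,\bv)=-H_j/2+g_j(\bv)+\log k_j(a)+o(1).
\]
By \eqref{eqn:slack} and \eqref{eqn:g}, the ratio $\Pi_j/\Pi_{j-1}$ lies in $[e^{-\Lambda_j},1]$ for large $n$.

Let $P_{n,t}$ have slope $\delta$ and retention probabilities
\[
\pi_j=\Pi_j(A,\beps_{1:j})/\Pi_{j-1}(A,\beps_{1:j-1}).
\]
Since $\epsilon_l=Y_l-A-\delta s_l$, each $\pi_j$ is a function of the traits and $\bY_{1:j}$. Thus $P_{n,t}\in\cP$, and $P_{n,t}(M>j\mid A,\beps)=\Pi_j(A,\beps_{1:j})$.

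\medskip\noindent{\it Step 4: Comparing the observed data.} Fix $1\le j<m$. Under $P_{n,t}$, put $A^*=A+\delta s_{j+1}$ and $\bR=\beps_{1:j}-\delta\bd_j$. Under $P_0$, put $A^*=A$ and $\bR=\beps_{1:j}$. In both models,
\[
\bY_{1:j}=A^*\bone+\bR,\qquad Y_{j+1}=A^*+\epsilon_{j+1}.
\]
By \eqref{eqn:Pi}, the sub-density of $(A^*,\bR,\epsilon_{j+1})$ on $\{M>j\}$ under $P_{n,t}$, relative to the unconditional distribution of this vector under $P_0$, is
\[
e^{-H_j/2}+f_j(\bR)-h_j(\bR)+J_j.
\]
The remainder $J_j$ vanishes unless $|A^*-\delta s_{j+1}|>3\tau\sqrt{\ell_n}$, and $|J_j|\le K\exp\{K(|A^*|+|\bR|)/\sqrt{\ell_n}\}$. Hence $\E_0J_j^2=O(n^{-4})$.

It follows that the sub-density of $\bY_{1:j+1}$ on $\{M>j\}$, relative to its unconditional distribution under $P_0$, is $e^{-H_j/2}+F_j$, where
\[
F_j=\E_0\{f_j(\bR)-h_j(\bR)+J_j\mid\bY_{1:j+1}\}.
\]
Under $P_0$, the variables $\bR$, $Y_{j+1}$, and $A^*-\tau^2Y_{j+1}/(1+\tau^2)$ are independent, and the last is centered normal with variance $\tau^2/(1+\tau^2)$. For functions of $\bR$, conditioning on $\bY_{1:j+1}$ is thus the same as conditioning on $\bR$ plus this last variable times $\bone$. That is the operator $\cK_j$, so Lemma~\ref{lem:outside} gives
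\[
\E_0F_j^2\le2\|\cK_j(f_j-h_j)\|^2+O(n^{-4})=o(1/n).
\]
We also set $F_0=0$, since $s_1=0$ and $Y_1$ has the same distribution in both models.

For $j<m$, the relative sub-density of $\bY_{1:j}$ on $\{M=j\}$ under $P_{n,t}$ is now
\[
(e^{-H_{j-1}/2}-e^{-H_j/2})+F_{j-1}-\E_0(F_j\mid\bY_{1:j}).
\]
On $\{M=m\}$, it is $e^{-H_{m-1}/2}+F_{m-1}$. In each case, the leading term is a positive constant and equals the relative sub-density under $P_0$. The chi-squared divergence for one subject is therefore at most $K\sum_j\E_0F_j^2=o(1/n)$. For $n$ subjects it is $\{1+o(1/n)\}^n-1\to0$, which implies convergence in total variation. \qed

\subsection{The lower bound in Theorem~\ref{th:minimax}}

Fix $0<t<1/(2L)$ and choose $\tau$ with $t<t_\tau$. The slopes $\alpha_\pm$ of $P_{n,\pm t}$ differ by $2t\sigma/\sqrt{\ell_n}$. By Theorem~\ref{th:hidden}, the two sample distributions are at total variation distance $o(1)$. Integrate the inequality $|\wh\alpha-\alpha_+|+|\wh\alpha-\alpha_-|\ge2t\sigma/\sqrt{\ell_n}$ against the minimum of their densities. This shows that one of the two risks is at least $\{1-o(1)\}t\sigma/\sqrt{\ell_n}$. Now let $t\uparrow1/(2L)$. The argument holds $\sigma$ fixed and allows every $X_i$ to be observed, so it also proves the last assertion of the theorem. \qed

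\section{Proof of Theorem~\ref{th:union}}
\label{app:union}

Over $\cP_{\rm trait}$, average $(Y_2-Y_1)/s_2$ among subjects with $M\ge2$. Over $\cP_{\rm MAR}$, average $\{Y_2-\tau^2Y_1/(1+\tau^2)\}/s_2$ among them. The first summand is independent of $A$, and the second is independent of $Y_1$. In its own model, each is therefore normal with mean $\alpha$ and independent of $I(M\ge2)$. Since $P(M\ge2)\ge e^{-\Lambda_1}$, both truncated averages have risk $O(n^{-1/2})$. The upper bound over the union follows from Theorem~\ref{th:minimax}.

For the lower bound, take $\sigma=1$ and treat $(X,\bZ)$ as in Appendix~\ref{app:lower}. For small $\delta>0$ and $0\le j<m$, define
\begin{align*}
\Pi_j^{\rm trait}(a)&=\exp\{-H_j/2+\delta a(\bone^T\bd_j+s_{j+1}/\tau^2)\},\\
\Pi_j^{\rm MAR}(\by_{1:j})&=\exp\{-H_j/2+\delta\bd_j^T\by_{1:j}+\delta^2(|\bd_j|^2+s_{j+1}^2/\tau^2)/2\}.
\end{align*}
Both equal one at $j=0$. With $a'=a-\delta s_{j+1}$, expanding the squares gives
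\begin{equation}
\label{eqn:match}
f_A(a')\,\Pi_j^{\rm MAR}(\by_{1:j})\prod_{l=1}^{j+1}\varphi(y_l-a'-\delta s_l)
=f_A(a)\,\Pi_j^{\rm trait}(a)\prod_{l=1}^{j+1}\varphi(y_l-a).
\end{equation}
Define a member of $\cP_{\rm trait}$ with slope $0$ and a member of $\cP_{\rm MAR}$ with slope $\delta$ by taking $\pi_j$ to be the corresponding ratio $\Pi_j/\Pi_{j-1}$, truncated to $[e^{-\Lambda_j},1]$. Without truncation, integrating \eqref{eqn:match} over $a$ would give the two models identical sub-densities of $\bY_{1:j+1}$ on $\{M>j\}$, for every $j$.

There is $c_1>0$ such that, for small $\delta$, no truncation occurs when $|A|$ and all $|Y_l|$ are at most $c_1/\delta$. In both models, this event fails with probability at most $K\exp(-c_2/\delta^2)$ for some $c_2>0$. The untruncated weights have bounded second moments. By Cauchy--Schwarz, truncation changes each sub-density by at most $K\exp\{-c_2/(2\delta^2)\}$ in $L^1$.

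The distribution of $(M,\bY_{1:M})$ is obtained from these sub-densities by marginalizing and subtracting, so the total variation distance for one subject obeys a bound of the same form. Taking $\delta^2=c_2/(4\log n)$ makes the distance for $n$ subjects $O(1/n)$. The two-point argument of Appendix~\ref{app:lower} then gives risk at least $\{1-o(1)\}\delta/2$. \qed

\section{Proofs for Section~\ref{sec:planning}}
\label{app:planning}

\subsection{Proof of Proposition~\ref{prop:constant}}

Write $S_l(\bx)=x_1+\dots+x_l$. The definition of $D$ gives
\begin{equation}
\label{eqn:increment}
D(\bx_{1:l})-D(\bx_{1:l-1})=(s_{l+1}-s_l)S_l(\bx)=\Lambda_lS_l(\bx)/\lambda.
\end{equation}
By \eqref{eqn:Q} and Cauchy--Schwarz, every $\bv\in\R^k$ satisfies
\begin{equation}
\label{eqn:support}
\max_{\bx\in\cV_k}(\bv^T\bx)^2=2\{|\bv|^2-(1-\gamma_k)(\bone^T\bv)^2/k\}.
\end{equation}
In particular, $S_l(\bx)^2\le2\{l-(1-\gamma_k)l^2/k\}$ on $\cV_k$. The path between two visible histories passes only through their initial segments. Summing \eqref{eqn:increment} along it proves the upper bound, which is at most $2(m-1)$.

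For the lower bound, let $k=m-1$ and $\bx=\sqrt{2\gamma_k/k}\,\bone\in\cV_k$. Because $\gamma_j$ decreases in $j$, the history $\bx_{1:k-1}$ is also visible. Applying \eqref{eqn:increment} to this pair gives $\lambda L\ge\sqrt{2k\gamma_k}$.

The values of $l-(1-\gamma_k)l^2/k$ for $l=1,\dots,k$ are, to three decimals,
\[
\begin{array}{ll}
k=1:\ 0.658; & k=2:\ 0.767,\ 1.070;\\
k=3:\ 0.823,\ 1.292,\ 1.408;\quad & k=4:\ 0.857,\ 1.427,\ 1.712,\ 1.710.
\end{array}
\]
For $m\le4$, the maximum occurs at $l=k=m-1$, where it equals $(m-1)\gamma_{m-1}$. This proves equality of the bounds and gives Table~\ref{table:constants}.

Finally, $\sinh\omega\ge\omega$ implies $\gamma_{m-1}\ge1/m$. Using \eqref{eqn:support} with $\bv=\bd_{m-1}$ shows that $\max_{\cV_{m-1}}D^2\ge2\sum_{j\le m}(s_j-\bar s_m)^2$. Comparing the maximizer with $\emptyset$, at distance $\lambda s_m$, gives $(\lambda L)^2\ge m(m+1)/\{6(m-1)\}\ge m/6$ for equally spaced visits. \qed

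\subsection{Proof of Corollary~\ref{cor:trial}}

If $t>2/L$, choose $\varepsilon$ with $(1+\varepsilon)/L<t/2$ and compute $\wh\alpha_\varepsilon$ in each arm. By Theorem~\ref{th:minimax}, the estimated difference has error less than $t\sigma/(2\sqrt{\ell_n})$ with probability tending to one uniformly. Rejecting when the estimated difference exceeds this value gives the required test.

If $t<2/L$, choose $\tau$ with $t/4<t_\tau$ and put $\delta=t\sigma/(4\sqrt{\ell_n})$. Start from the models $P_0$ of Theorem~\ref{th:hidden} with $(\alpha_{\rm T},\alpha_{\rm P})=(\delta,-\delta)$. Applying that theorem in each arm gives one trial with slopes $(0,0)$ and another with slopes $(2\delta,-2\delta)$. Both are at total variation distance $o(1)$ from the starting trial, and hence from each other. The first satisfies the null hypothesis and the second satisfies the alternative, so the error probabilities of any test sum to at least $1-o(1)$. \qed

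\end{document}
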